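# Lattice cuts of fixed dimension come from polynomial-size lattices of bounded dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $P=\{x\in\mathbb R^n: Ax\le b\}$, where $A$ and $b$ are integral, the subdeterminants of $A$ are at most $\Delta$ in absolute value, and $l$ of the variables are integer. A $k$-dimensional lattice cut is an inequality valid for the points of $P$ at which $k$ chosen integral linear forms in the integer variables take integer values. Dash, Günlük and Morán proved that every collection of $k$-tuples of forms has a finite dominating subcollection, but gave no bound on its members. We show that every $k$-dimensional lattice cut can be derived from $d_k=(k+1)^{O(k)}$ forms with coefficients at most $(2\Delta)^{(2l)^{e_k}}$ in absolute value, where $e_k$ depends only on $k$. For fixed $k$, this places a computable polyhedron of polynomial facet complexity between the $d_k$-dimensional and the $k$-dimensional lattice closures. For large $k$ additional forms are necessary: with $3k/2-O(\log k)$ forms, no computable bound on the coefficients exists. We also strengthen the dominance theorem itself, by showing that one finite subcollection serves for all polyhedra with the same $l$ and $\Delta$. Finally, for every $k\ge2$, no algorithm finds a finite dominating subcollection of all $k$-tuples for a given rational polytope.

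**Mathematics Subject Classification** 90C11 · 90C57

## 1 Introduction

Many cutting planes in mixed-integer programming rest on the fact that an integral linear form in the integer variables takes only integer values at feasible points. Let $P\subseteq\mathbb R^n$ be a rational polyhedron. Write its points as $x=(y,z)$, where $y\in\mathbb R^l$ collects the integer variables. For $\pi_1,\dots,\pi_k\in\mathbb Z^l$, a linear inequality valid for

$$\{(y,z)\in P:\ \pi_1^Ty\in\mathbb Z,\dots,\pi_k^Ty\in\mathbb Z\}\tag{1}$$

is called a *$k$-dimensional lattice cut*. The points satisfying all such cuts form the *$k$-dimensional lattice closure* $\mathrm{Cl}_k(P)$. The case $k=1$ gives the split cuts. In general the family contains the $k$-branch split cuts of Li and Richard [13], and every inequality proved by a branch-and-bound tree with $k$ split disjunctions.

Cook, Kannan and Schrijver [6] showed that the split closure is a polyhedron. Andersen, Cornuéjols and Li [1] extended this to arbitrary families of splits, and Averkov [2] strengthened it to a dominance statement. Dash, Günlük and Morán [10] proved the corresponding theorem for all $k$: every collection of $k$-tuples has a finite subcollection that yields the same cuts for $P$. In particular, $\mathrm{Cl}_k(P)$ is a polyhedron.

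It is natural to ask which tuples are needed. For $k=1$, explicit finite descriptions are due to Vielma [17] and to Dash, Günlük and Lodi [9]. Bhardwaj and Narayanan [3] recently showed that the split closure can have exponentially many facets in dimension three, so one should aim to bound the individual tuples rather than the whole description. For general $k$, the argument in [10] rests on well-quasi-orders and gives no bound.

Two other results are closely related. Dash et al. [8] used the flatness theorem to derive each facet of a mixed-integer hull from a number of splits that depends only on the number of integer variables. Dadush and Tiwari [7] showed that a branching proof of integer infeasibility for a bounded convex set can be rewritten with coefficients whose size is polynomial in the dimension and in the logarithm of the radius. Their construction multiplies the number of disjunctions by a factor linear in the dimension. For lattice cuts this factor is too large, because $l$ unit vectors in (1) already give the mixed-integer hull.

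In this paper we obtain coefficients of polynomial size with a number of vectors that depends on $k$ alone. Let $P=\{x:Ax\le b\}$, where $A$ and $b$ are integral and $\Delta\ge 1$ bounds the subdeterminants of $A$. Our main result, Theorem 2, says that every $k$-dimensional lattice cut for $P$ is a lattice cut derived from at most $d_k=(k+1)^{O(k)}$ vectors $\pi$ with

$$\|\pi\|_\infty\le(2\Delta)^{(2l)^{e_k}},$$

where $e_k$ depends only on $k$. For fixed $k$ these vectors have polynomial encoding size. The resulting list does not depend on the cut, on $b$, or on the numbers of constraints and continuous variables. It defines a computable polyhedron $R$ of polynomial facet complexity with

$$\mathrm{Cl}_{d_k}(P)\subseteq R\subseteq \mathrm{Cl}_k(P).\tag{2}$$

The statement is of interest when $l>d_k$.

Theorem 2 uses longer tuples than the theorem in [10], and for large $k$ any effective version must do so. We prove that no polyhedron as in (2) can be computed if $d_k$ is replaced by $3k/2-O(\log k)$. We also prove that, for every $k\ge2$, the finite dominating subcollections of [10] cannot be computed from $P$ (Theorem 4). For tuples of the original length, we deduce from [10] a stronger form of its dominance theorem, in which the subcollection depends on $P$ only through $l$ and $\Delta$ (Theorem 3).

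Section 2 fixes notation and states the known results that we use. Section 3 contains three lemmas on small integral functions. In Sect. 4 we treat regions cut off from rational polytopes, and in Sect. 5 we pass to general polyhedra. Section 6 contains the uncomputability results.

## 2 Preliminaries

We write $\|\cdot\|$ for the maximum norm. For positive integers $l$ and $\Delta$, let $\mathcal P(l,\Delta)$ be the class of polyhedra $\{x\in\mathbb R^n:Ax\le b\}$ such that $n\ge l$, both $A$ and $b$ are integral, and all subdeterminants of $A$ are at most $\Delta$ in absolute value. The first $l$ variables are the integer variables. Every rational polyhedron with $l$ integer variables belongs to such a class.

### 2.1 Mixed-lattices and closures

The *mixed-lattice* defined by $\pi_1,\dots,\pi_k\in\mathbb Z^l$, or by the matrix $\Pi$ with these rows, is $M=\{y\in\mathbb R^l:\Pi y\in\mathbb Z^k\}$. It is a group containing $\mathbb Z^l$, and unimodular row operations on $\Pi$ do not change it. Let $\mathcal M^k$ be the family of mixed-lattices defined by at most $k$ vectors, so that $\mathcal M^0=\{\mathbb R^l\}$. For $\mathcal M\subseteq\mathcal M^k$, put

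$$P(M)=\operatorname{conv}\{(y,z)\in P:y\in M\},\qquad \mathrm{Cl}(P,\mathcal M)=\bigcap_{M\in\mathcal M}P(M).$$

Thus $\mathrm{Cl}_k(P)=\mathrm{Cl}(P,\mathcal M^k)$. For rational $P$, each $P(M)$ is a rational polyhedron, and for fixed $k$ one can separate over it in polynomial time [10, Lemma 1].

We say that $M'$ *dominates* $M$ on $P$ if $P(M')\subseteq P(M)$. A subset of $\mathcal M$ is *dominating* for $P$ if every member of $\mathcal M$ is dominated on $P$ by a member of the subset. The main theorem of [10] (Theorem 2 there) states that for every rational polyhedron $P$, every $\mathcal M\subseteq\mathcal M^k$ has a finite dominating subset.

### 2.2 Two results from the geometry of numbers

The first is the flatness theorem.

**Lemma 1** ([11]) *There is a nondecreasing sequence of positive integers $w_k=O(k^2)$ with the following property. If $B\subseteq\mathbb R^k$ is a bounded convex set without integer points, then there are a primitive $\eta\in\mathbb Z^k$ and an integer $\eta_0$ such that $0\le\eta^Tu+\eta_0\le w_k$ for all $u\in B$.*

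The theorem is usually stated for convex bodies. To obtain this form, shrink the closure of $B$ by a factor of two about a relative interior point, and take a small closed neighborhood. The second result is due to Paat, Weismantel and Weltge.

**Lemma 2** ([15]) *Let $u_1,\dots,u_m\in\mathbb Z^l$, and let $\alpha_1,\dots,\alpha_m\ge0$ satisfy $\sum_i\alpha_i\ge l$. Then there are $\beta_i\in[0,\alpha_i]$, not all zero, with $\sum_i\beta_iu_i\in\mathbb Z^l$.*

### 2.3 Caps

A point $v\in\mathbb Q^l$ has *height at most $H$* if there is an integer $q_v$ with $1\le q_v\le H$, $q_vv\in\mathbb Z^l$ and $\|q_vv\|\le H$. A set of points has height at most $H$ if each of its members does.

Let $V\subseteq\mathbb Q^l$ be finite, and let $g:V\to\mathbb R$ be arbitrary. For $U\subseteq V$, let $\Lambda(U)$ be the set of nonnegative vectors $\lambda\in\mathbb R^V$ that are supported on $U$ and sum to one. We write

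$$y(\lambda)=\sum_v\lambda_vv,\qquad g(\lambda)=\sum_v\lambda_vg(v),\qquad\lambda(U)=\sum_{v\in U}\lambda_v.$$

If $V$ has height at most $H$, we call

$$C(V,g)=\{y(\lambda):\lambda\in\Lambda(V),\ g(\lambda)>0\}$$

a *cap of height at most $H$*. Neither the number of points nor the weights $g(v)$ are restricted.

Caps describe the regions removed by cuts. Suppose that a polytope is mapped affinely to $\mathbb R^l$, and that its vertices have rational images. For an affine function $g$ on the polytope, the image of the part where $g>0$ is a cap. Indeed, let $V$ consist of the images of the vertices, and give each $v\in V$ the largest value of $g$ at a vertex mapped to $v$.

## 3 Small integral functions

An *integral function* is an affine function $f(y)=\pi^Ty+\pi_0$ with $(\pi,\pi_0)\in\mathbb Z^{l+1}$. The norm $\|f\|$ of an affine function is the norm of its coefficient vector. If $v$ has height at most $H$, then $|f(v)|\le(l+1)H\|f\|$. Throughout this section $H,T\ge1$. We start with two consequences of Cramer's rule.

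**Lemma 3** *Let $V$ have height at most $H$, and let $f_1,\dots,f_r$ be integral functions whose linear parts have norm at most $T$. Let $\lambda$ be a vertex of*

$$\{\lambda\in\Lambda(V):f_s(y(\lambda))=0\text{ for }s=1,\dots,r\}.$$

*Then $D\lambda$ and $Dy(\lambda)$ are integral for some positive integer $D\le(r+1)!\,(lHT)^{r+1}$.*

*Proof* Substitute $\lambda_v=q_v\lambda'_v$. We obtain $r+1$ equations with integral right-hand sides and integral coefficients of absolute value at most $lHT$. Let $D$ be the absolute determinant of a basis defining the vertex. Then $D\lambda'$ is integral, and the claims follow. □

**Lemma 4** *Suppose that $u_1,\dots,u_m\in\mathbb Q^r$ have height at most $T$, and that the cone they generate is a linear subspace $E$. If $\theta\in E$, $\alpha>0$ and $\theta^Tu_i\ge-\alpha$ for all $i$, then $\|\theta\|\le(rT)^{2r}\alpha$.*

*Proof* We may assume $\alpha=1$ and $E\ne\{0\}$. The vectors $\theta$ in question form a polyhedron, which is bounded because the $u_i$ generate $E$ as a cone. Each vertex has the form $-B^T(BB^T)^{-1}q$, where $B$ has linearly independent rows $q_{u_i}u_i$ and $q$ lists the corresponding numbers $q_{u_i}$. The entries of $B$ and $q$ are integers of absolute value at most $T$, and $\det(BB^T)\ge1$. Cramer's rule gives the bound. □

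Part (a) of the next lemma replaces an integral function by a small one without changing it on a given set. The replacement may destroy the nonnegativity of a linear combination $\xi$ of several such functions. Part (b) repairs this with a few additional functions, whose size does not depend on $\xi$. Put

$$\Gamma=(l+2)^2\,(l+1)!\,H^{l+2}.$$

**Lemma 5** *Let $\emptyset\ne U\subseteq F\subseteq\mathbb Q^l$ have height at most $H$.*

*(a) If $f$ is integral and $|f|\le T$ on $U$, then some integral function $\bar f$ with $\|\bar f\|\le\Gamma T$ agrees with $f$ on $\operatorname{aff}(U)$.*

*(b) Let $f_1,\dots,f_r$ be integral functions of norm at most $T$. Let $\xi$ be an affine function that is nonnegative on $F$ and agrees on $U$ with a real linear combination of $f_1,\dots,f_r$. Then there are integral functions $\nu_0,\dots,\nu_r$ of norm at most $\Gamma T$ that vanish on $U$ and have the following property. If $\lambda\in\Lambda(F)$ and all $f_s$ and all $\nu_s$ vanish at $y(\lambda)$, then $\lambda$ is supported on $\{v\in F:\xi(v)=0\}$.*

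*Proof* Let $G=(l+1)!\,H^{l+1}$, and fix an affine basis $J_0\subseteq U$ of $\operatorname{aff}(U)$. Any affinely independent subset of $F$ can be completed to an affine basis of $\mathbb R^l$ using the origin and unit vectors.

For such a basis $J$, let $B$ be the integral matrix with rows $q_v(v,1)$, $v\in J$, and let $D_J=|\det B|\le G$. If $J\supseteq J_0$, let $Z$ be the diagonal $0/1$ matrix that selects the rows in $J_0$. The integral matrix $\mathcal E_J=D_JB^{-1}ZB$ acts on coefficient vectors of affine functions. The function $\mathcal E_Jf$ depends only on the restriction of $f$ to $U$, and

$$\mathcal E_Jf=D_Jf\ \text{ on }U,\qquad \mathcal E_Jf=0\ \text{ on }J\setminus J_0,\qquad\|\mathcal E_Jf\|\le G\max_U|f|.$$

(a) Take any such $J\supseteq J_0$. Write $f=D_Jf'+f''$, with $f',f''$ integral and $\|f''\|<D_J$. Then $|f'|\le T+(l+1)H$ on $U$, so $\bar f=\mathcal E_Jf'+f''$ is as required.

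(b) The affine functions on $\operatorname{aff}(F)$ that agree with $\xi$ on $U$ and are nonnegative on $F$ form a pointed polyhedron of dimension at most $l+1$. It contains the restriction of $\xi$. By Carathéodory's theorem,

$$\xi=\sum_i\alpha_i\eta_i+\sum_j\beta_j\zeta_j\quad\text{on }F,$$

with positive coefficients, between $1$ and $l+2$ vertices $\eta_i$, and at most $l+1$ extreme directions $\zeta_j$.

Each $\eta_i$ vanishes on a subset of $F$ that extends $J_0$ to an affine basis of $\operatorname{aff}(F)$. Complete this basis to an affine basis $J(i)$ of $\mathbb R^l$. Then $\mathcal E_{J(i)}\xi=D_{J(i)}\eta_i$ on $F$.

Each $\zeta_j$ vanishes on $U$. It also vanishes at all but one point of some affine basis of $\operatorname{aff}(F)$ contained in $F$. After positive scaling, it is therefore the restriction of a column of some $D_JB^{-1}$. This column is an integral function of norm at most $G$. Let $\nu_0$ be the sum of these integral functions, and put

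$$\mathcal E=\sum_i\mathcal E_{J(i)},\qquad D=\sum_iD_{J(i)},\qquad\nu_s=\mathcal Ef_s-Df_s\quad(s=1,\dots,r).$$

The functions $\nu_0,\dots,\nu_r$ are integral, vanish on $U$, and have norm at most $(l+2)^2GHT=\Gamma T$.

On $F$, the function $\mathcal E\xi+\nu_0$ is a positive combination of the same nonnegative functions $\eta_i,\zeta_j$ as $\xi$. Hence it is nonnegative on $F$ and has the same zeros there as $\xi$. Moreover, $\mathcal E\xi$ is a linear combination of the functions $\mathcal Ef_s=\nu_s+Df_s$. If all $f_s$ and $\nu_s$ vanish at $y(\lambda)$, then so does $\mathcal E\xi+\nu_0$, and the claim follows. □

## 4 Lattice cuts for a rational polytope

In this section we show that a cap which misses a member of $\mathcal M^k$ also misses a mixed-lattice defined by a bounded number of small vectors. We start from a branching tree given by the flatness theorem, as in [8, 12]. We then replace the branching functions by small ones and add further functions to repair the tree. This general plan is due to Dadush and Tiwari [7]. Our replacement and repair steps differ from theirs, and add at most $k+1$ functions at a node.

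The difficulty is that the weights $g(v)$ may be spread over many orders of magnitude. We use two gaps between these orders. The first is wide, and is found after a number of trials that depends only on $k$. The second may take a number of trials proportional to $l$, but each trial only multiplies the scale by a fixed factor. Define

$$d_k=(k+2)\sum_{i=1}^k(w_k+1)^i.$$

**Theorem 1** *For every $k\ge0$ there is an integer $c_k$ with the following property. Let $H\ge2$, and let $C\subseteq\mathbb R^l$ be a cap of height at most $H$ that is disjoint from some $M\in\mathcal M^k$. Then $C$ is disjoint from a mixed-lattice defined by at most $d_k$ vectors of norm at most $H^{(2l)^{c_k}}$.*

*Proof* We use induction on $k$. If $C$ is empty, no vectors are needed, and this covers $k=0$. So let $C=C(V,g)\neq\emptyset$, scale $g$ so that $\max_Vg=1$, and write $w=w_k$. For $X\ge1$, let $V_X=\{v\in V:g(v)\ge-X\}$. As $g(\lambda)\le1-X\lambda(V\setminus V_X)$ for $\lambda\in\Lambda(V)$, we have

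$$g(\lambda)>0\quad\Longrightarrow\quad\lambda(V\setminus V_X)<1/X.\tag{3}$$

**Step 1. We construct a tree.** Each node $a$ of depth $r$ carries a vector $h^a$ of $r$ integral functions, with common zero set $L_a$. We maintain the property that $M$ coincides on $L_a$ with a member of $\mathcal M^{k-r}$. At the root, $L_a=\mathbb R^l$.

If $C\cap L_a=\emptyset$, then $a$ is a leaf. Otherwise $r<k$. Let $\Pi$ be a matrix with $k-r$ rows that defines $M$ on $L_a$. The set $\Pi(C\cap L_a)$ has no integer points. By Lemma 1, there is an integral function $f_a(y)=\eta^T\Pi y+\eta_0$, with $\eta$ primitive, such that

$$0\le f_a\le w\quad\text{on }C\cap L_a.\tag{4}$$

We give $a$ one child for each $j\in\{0,\dots,w\}$, obtained by appending $f_a-j$ to $h^a$. Since $\eta$ is primitive, unimodular row operations make $\eta^T\Pi$ a row of $\Pi$. That row can be dropped at each child, so the property is maintained. The number of nodes is at most $N=\sum_{i=0}^k(w+1)^i$.

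We are free to replace $f_a$ by $f_a+m^Th^a$ with $m\in\mathbb Z^r$. This preserves (4), and it changes the vector $h^{a'}$ of each descendant $a'$ by an invertible linear map. In particular, no set $L_{a'}$ changes.

**Step 2. We find a wide gap.** For a node $a$ and $X\ge1$, let

$$\Lambda_a(X)=\{\lambda\in\Lambda(V_X):y(\lambda)\in L_a\}.$$

Let $F_a(X)$ be the union of the supports of its members, and let $E_a(X)$ be the linear span of $\{h^a(v):v\in F_a(X)\}$. If $F_a(X)\neq\emptyset$, some member of $\Lambda_a(X)$ has support $F_a(X)$, and it gives a strictly positive linear dependence among these vectors. Hence they generate $E_a(X)$ as a cone.

Call $a$ *deep at $X$* if $g(\lambda)\ge1/X$ for some $\lambda\in\Lambda_a(X)$. As $X$ increases, the space $E_a(X)$ can only grow, and a deep node stays deep. Over all nodes, there are at most $N(k+1)$ such changes.

Let $c$ be a positive integer depending only on $k$, to be fixed in Step 6. Put $X_0=H$ and $X_{i+1}=X_i^{(2l)^c}$. For some $i\le N(k+1)$, no change occurs between

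$$K=X_i\qquad\text{and}\qquad\Omega=X_{i+1}.$$

Write $F_a=F_a(\Omega)$ and $E_a=E_a(\Omega)=E_a(K)$. Call $a$ *deep* if it is deep at $K$, or equivalently at $\Omega$. The root is deep, ancestors of deep nodes are deep, and deep nodes have children. Call a node *terminal* if its parent is deep but it is not.

The set $F_a$ equals $V_\Omega$ at the root and can only shrink along a path from the root. The replacements allowed in Step 1 affect neither the sets $F_a(X)$, nor the dimensions of the spaces $E_a(X)$, nor which nodes are deep.

We call a quantity *moderate* if it is at most $K^{(2l)^{c'}}$, where $c'$ depends only on $k$ and not on the choice of $c$. For example, $H$, $\Gamma$ and $N$ are moderate. So are sums and products of boundedly many moderate quantities, and their powers with exponent polynomial in $l$. Since $K\le H^{(2l)^{cN(k+1)}}$, it suffices to find at most $d_k$ vectors of moderate norm that define a mixed-lattice disjoint from $C$.

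**Step 3. We bound the multipliers.** We claim that, after replacements as in Step 1, there is a moderate $K_1\ge1$ with the following properties. For each deep node $a$, there are $\sigma,\sigma'\ge0$ and vectors $\theta,\theta'$ of norm at most $K_1$ such that

$$f_a+\theta^Th^a\ge\sigma g,\qquad w-f_a+\theta'^Th^a\ge\sigma'g\qquad\text{on }F_a,\tag{5}$$

$$|f_a|\le K_1(2-g)\qquad\text{on }F_a.\tag{6}$$

For each terminal node $a$, there is a vector $\theta$ of norm at most $K_1$ such that

$$g\le1/\Omega+\theta^Th^a\qquad\text{on }F_a.\tag{7}$$

We proceed from the root downwards, increasing $K_1$ at each of the at most $k+1$ levels. Let $a$ be deep or terminal. By (6) for its ancestors, the entries of $h^a$ are bounded in absolute value on $F_a$ by a moderate multiple of $2-g$. In particular, the vectors $h^a(v)$ with $v\in F_a(K)$ have moderate height. They generate $E_a$ as a cone. By Lemma 4, for moderate $\alpha>0$,

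$$\theta\in E_a\ \text{ and }\ \theta^Th^a\ge-\alpha\text{ on }F_a(K)\quad\Longrightarrow\quad\|\theta\|\text{ is moderate}.\tag{8}$$

Orthogonal projection of a vector $\theta$ onto $E_a$ does not change $\theta^Th^a$ on $F_a$. We may therefore choose dual multipliers in $E_a$.

Suppose that $a$ is terminal. If $F_a=\emptyset$, take $\theta=0$. Otherwise, the maximum of $g(\lambda)$ over $\lambda\in\Lambda(F_a)$ with $\sum_v\lambda_vh^a(v)=0$ exists and is less than $1/\Omega$. Linear programming duality gives $\theta\in E_a$ satisfying (7). Then (8) applies with $\alpha=K+1$.

Suppose that $a$ is deep. Consider the polytope of all $\lambda\in\Lambda(F_a)$ with $\sum_v\lambda_vh^a(v)=0$ and $g(\lambda)\ge0$. It contains a point $\lambda^0$ with $g(\lambda^0)\ge1/K$, so the points with $g(\lambda)>0$ are dense in it. By (4), both $f_a(y(\lambda))$ and $w-f_a(y(\lambda))$ are nonnegative on this polytope. Duality gives (5) with $\theta,\theta'\in E_a$. Adding the two inequalities, we get

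$$w+(\theta+\theta')^Th^a\ge(\sigma+\sigma')g\quad\text{on }F_a.$$

Averaging with $\lambda^0$ shows that $\sigma+\sigma'\le wK$. By (8) with $\alpha=w+wK^2$, the vector $\theta+\theta'$ has moderate norm. Now replace

$$f_a,\ \theta,\ \theta'\qquad\text{by}\qquad f_a+\lfloor\theta\rfloor^Th^a,\quad\theta-\lfloor\theta\rfloor,\quad\theta'+\lfloor\theta\rfloor.$$

This preserves (5), and both multipliers now have moderate norm. As $|g|\le2-g$ and $1\le2-g$, the two inequalities in (5) give (6). The claim follows.

**Step 4. We find a narrow gap and replace the functions.** Define the moderate numbers

$$K_2=(l+1)H\,\Gamma\,(3\Gamma K_1+w),\qquad\rho=w+(1+kK_1)K_2.$$

For a deep node $a$, the sets $F_a\cap V_{\rho^i}$, $i=0,1,\dots$, are nonempty and increasing. Their affine hulls grow at most $l$ times. Hence there is $\tau=\rho^i$ with $i\le Nl$ such that

$$\operatorname{aff}(F_a\cap V_\tau)=\operatorname{aff}(F_a\cap V_{\rho\tau})\quad\text{for every deep node }a.$$

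The number $\tau$ is moderate. Let $U_a$ be the set of points of $F_a$ in this affine hull. The sets $U_a$ can only shrink along a path from the root, and

$$g<-\rho\tau\quad\text{on }F_a\setminus U_a.\tag{9}$$

By (6), we have $|f_a|\le3K_1\tau$ on $F_a\cap V_\tau$. Lemma 5(a) gives an integral function $\bar f_a$ of norm at most $3\Gamma K_1\tau$ that agrees with $f_a$ on $U_a$.

Now let $a$ be a child of a deep node $p$, and let $r$ be the depth of $a$. Obtain $\bar h^a$ from $h^a$ by replacing each entry $f_{a'}-j$ with $\bar f_{a'}-j$. Then $\bar h^a=h^a$ on $U_p$. At the root, $\bar h^a$ is empty.

Apply strict complementarity to the system $\sum_{v\in V_\Omega}\lambda_vh^a(v)=0$, $\lambda\ge0$. It gives a real linear combination $\xi$ of the entries of $h^a$ that is nonnegative on $V_\Omega$ and positive on $V_\Omega\setminus F_a$. We use Lemma 5(b) with $U_p\subseteq F_p$, the entries of $\bar h^a$, and $\xi$. We obtain integral functions $\nu_{a,0},\dots,\nu_{a,r}$ that vanish on $U_p$ and satisfy

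$$\lambda\in\Lambda(F_p),\quad\bar h^a(y(\lambda))=0,\quad\nu_{a,s}(y(\lambda))=0\text{ for all }s\quad\Longrightarrow\quad\lambda\in\Lambda(F_a).\tag{10}$$

The functions $\bar f_a$, the entries of $\bar h^a$, and the functions $\nu_{a,s}$ all have norm at most $\Gamma(3\Gamma K_1+w)\tau$. Their absolute values on $V$ are therefore at most $K_2\tau$.

**Step 5. We define the new mixed-lattice.** Let $a$ be a terminal node of depth $r\ge1$ with parent $p$, and put

$$C_a=\{y(\lambda):\lambda\in\Lambda(U_p),\ \bar h^a(y(\lambda))=0,\ g(\lambda)>0\}.$$

By Lemma 3 and Sect. 2.3, this is a cap of moderate height. Since $\bar h^a=h^a$ on $U_p$, it lies in $C\cap L_a$, and so it misses a member of $\mathcal M^{k-r}$. By induction, $C_a$ misses a mixed-lattice $M_a$ defined by at most $d_{k-r}$ vectors of moderate norm.

Let $M'$ be the set of points that lie in every $M_a$ and at which all functions $\bar f_a$ and $\nu_{a,s}$ take integer values. It is a mixed-lattice defined by vectors of moderate norm.

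To count these vectors, embed the tree in the complete $(w+1)$-ary tree of depth $k$. For each child $a$ of a deep node $p$, charge $\bar f_p$ and the functions $\nu_{a,s}$ to the edge from $p$ to $a$. If $a$ is terminal, spread the vectors defining $M_a$ over the edges below $a$. By the definition of $d_{k-r}$, no edge needs to receive more than $k+2$ vectors. The total is at most $d_k$.

**Step 6. We show that $C\cap M'=\emptyset$.** Suppose that $y^*\in C\cap M'$. Maximize $g(\lambda)$ over those $\lambda\in\Lambda(V)$ that satisfy $\mu^Ty(\lambda)=\mu^Ty^*$ for every vector $\mu$ defining $M'$. Let $\lambda$ be an optimal vertex, and put $y=y(\lambda)$. Then $g(\lambda)>0$ and $y\in M'$.

By Lemma 3, every nonzero entry of $\lambda$ is at least $1/K_3$ for a moderate $K_3$. None of the exponents in our moderate bounds depends on $c$. We can therefore fix $c$, in terms of $k$ only, so that $\Omega=K^{(2l)^c}>K_3$. Then

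$$\lambda(U)<1/\Omega\quad\Longrightarrow\quad\lambda(U)=0\qquad\text{for all }U\subseteq V.\tag{11}$$

Say that $\lambda$ *reaches* a deep or terminal node $a$ if $\lambda\in\Lambda(F_a)$ and $\bar h^a(y)=0$. By (3) and (11), $\lambda$ reaches the root.

Suppose that $\lambda$ reaches a deep node $a$. By (3) and (9),

$$\lambda(F_a\setminus U_a)<\frac1{\rho\tau}\qquad\text{and}\qquad\sum_{v\in U_a}\lambda_vg(v)>0.$$

On $U_a$, the inequalities (5) hold with $\bar f_a,\bar h^a$ in place of $f_a,h^a$. On $F_a\setminus U_a$, the left-hand sides so modified are at least $-w-(1+kK_1)K_2\tau\ge-\rho\tau$. Averaging with $\lambda$ and using $\bar h^a(y)=0$, we find

$$\bar f_a(y)>-1\qquad\text{and}\qquad w-\bar f_a(y)>-1.$$

As $\bar f_a(y)$ is an integer, it lies in $\{0,\dots,w\}$. Hence $\bar h^{a'}(y)=0$ for some child $a'$ of $a$. Each $\nu_{a',s}$ vanishes on $U_a$, so

$$|\nu_{a',s}(y)|\le K_2\tau\,\lambda(F_a\setminus U_a)<1.$$

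These values are integers, and so they are zero. By (10), $\lambda$ reaches $a'$.

It follows that $\lambda$ reaches a terminal node $a$. Let $p$ be its parent, and take $\theta$ from (7). On $F_a\cap U_p$ we have $g\le1/\Omega+\theta^T\bar h^a$. On $F_a\setminus U_p$, inequality (9) for $p$ gives $g<-\rho\tau\le\theta^T\bar h^a-1$. Averaging with $\lambda$, we obtain

$$0<g(\lambda)\le1/\Omega-\lambda(F_a\setminus U_p).$$

By (11), $\lambda$ is supported on $U_p$. Thus $y\in C_a$. But $y\in M'\subseteq M_a$, a contradiction. □

## 5 Lattice cuts for a general polyhedron

We next show that the validity of a cut is decided by a cap whose height depends only on $l$ and $\Delta$. The proof is the proximity argument of Cook, Gerards, Schrijver and Tardos [5], in the refined form of [15].

**Lemma 6** *Let $P\in\mathcal P(l,\Delta)$, and let $g$ be an affine function with real coefficients. There is a cap $C$ of height at most $\Delta(l\Delta+1)$ such that, for every mixed-lattice $M$, the inequality $g\le0$ is valid for $P(M)$ if and only if $C\cap M=\emptyset$.*

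*Proof* If $P$ is empty, take $C=\emptyset$. If $g$ is unbounded above on $P$, then it increases along an integral recession direction. In that case $g\le0$ is valid for $P(M)$ exactly when $P(M)=\emptyset$, and we may replace $g$ by the constant $1$. So assume that $g$ attains its maximum on $P$ at a point $x^*$.

Let $x\in P$. Consider the cone of vectors $r$ for which each entry of $(Ar,r)$ is zero or has the sign of the corresponding entry of $(A(x-x^*),x-x^*)$. By Cramer's rule, it is generated by integral vectors of norm at most $\Delta$. Write $x-x^*=\sum_i\mu_ir_i$ with such generators $r_i$ and with $\mu_i>0$. The sign conditions imply that $x^*+\sum_i\mu'_ir_i\in P$ whenever $0\le\mu'\le\mu$. In particular, $g$ does not increase along any $r_i$.

Let $u_i$ consist of the first $l$ entries of $r_i$. Choose $\beta$ to maximize $\sum_i\beta_i$ over the nonempty compact set

$$\Big\{\beta:0\le\beta\le\mu,\ \sum_i\beta_iu_i\in\mathbb Z^l\Big\}.$$

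By Lemma 2, $\sum_i(\mu_i-\beta_i)<l$. The point $x'=x-\sum_i\beta_ir_i$ therefore satisfies

$$x'\in P,\qquad g(x')\ge g(x),\qquad\|x'-x^*\|\le l\Delta.$$

Its first $l$ entries differ from those of $x$ by an integral vector.

Translate by $-\lfloor x^*\rfloor$, which preserves all mixed-lattices and the integrality of $b$. We have shown that $g\le0$ is valid for $P(M)$ if and only if it is valid for $Q(M)$, where $Q=P\cap[-l\Delta-1,l\Delta+1]^n$. By Cramer's rule, the vertices of $Q$ have height at most $\Delta(l\Delta+1)$. Let $C$ be the projection of $\{x\in Q:g(x)>0\}$ onto the first $l$ coordinates. □

We can now prove our main result.

**Theorem 2** *For every $k\ge1$ there is an integer $e_k$ such that the following holds for all $l$ and $\Delta$. Let $\mathcal F(k,l,\Delta)$ be the finite family of mixed-lattices defined by at most $d_k=(k+1)^{O(k)}$ vectors $\pi\in\mathbb Z^l$ with*

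$$\|\pi\|\le(2\Delta)^{(2l)^{e_k}}.$$

*If $P\in\mathcal P(l,\Delta)$, then every $k$-dimensional lattice cut for $P$ is valid for $P(M')$ for some $M'\in\mathcal F(k,l,\Delta)$.*

*Proof* Let $g\le0$ be valid for $P(M)$, where $M\in\mathcal M^k$. The cap $C$ from Lemma 6 misses $M$. Its height is at most $H=\Delta(l\Delta+1)$, and $2\le H\le(2\Delta)^{2l}$. Put $e_k=c_k+1$. By Theorem 1, $C$ misses some $M'\in\mathcal F(k,l,\Delta)$. By Lemma 6, the inequality $g\le0$ is valid for $P(M')$. □

**Corollary 7** *Fix $k\ge1$. Given a rational polyhedron $P$, one can compute a rational polyhedron $R$ with $\mathrm{Cl}_{d_k}(P)\subseteq R\subseteq\mathrm{Cl}_k(P)$. Each inequality in its description has encoding size polynomial in that of $P$.*

*Proof* Clear denominators, and take $R=\mathrm{Cl}(P,\mathcal F(k,l,\Delta))$. The first inclusion is clear, and the second follows from Theorem 2. Each $M'$ in the family is defined by a matrix $\Pi$ of polynomial size. The set $P(M')$ is a projection of the convex hull of

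$$\{(y,z,u):(y,z)\in P,\ u=\Pi y,\ u\text{ integral}\}.$$

This hull is computable and is generated by points and rays of polynomial size [4, Sect. 4.8]. Hence $P(M')$ is described by inequalities of polynomial size [16, Theorem 10.2]. □

Lemma 6 also allows us to make the dominance theorem of [10] uniform. Here the number of vectors does not increase.

**Theorem 3** *Let $k,l,\Delta$ be positive integers, and let $\mathcal M\subseteq\mathcal M^k$. There is a finite set $\mathcal M_f\subseteq\mathcal M$ with the following property. For every $M\in\mathcal M$, some $M'\in\mathcal M_f$ dominates $M$ on all polyhedra in $\mathcal P(l,\Delta)$ simultaneously.*

*Proof* Let $V^*$ be the finite set of all points in $\mathbb Q^l$ of height at most $\Delta(l\Delta+1)$. Consider the rational simplex $\Sigma=\{(y(\lambda),\lambda):\lambda\in\Lambda(V^*)\}$, in which the variables $\lambda$ are continuous. By [10, Theorem 2], $\mathcal M$ has a finite dominating subset $\mathcal M_f$ for $\Sigma$.

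Suppose that $M'$ dominates $M$ on $\Sigma$, and that a cap $C(V,g)$ with $V\subseteq V^*$ meets $M'$. Take $\lambda\in\Lambda(V)$ with $y(\lambda)\in M'$ and $g(\lambda)>0$. Then $\lambda$ is a convex combination, with positive coefficients, of vectors $\lambda^i\in\Lambda(V^*)$ with $y(\lambda^i)\in M$. Each $\lambda^i$ is supported on $V$, and one of them has $g(\lambda^i)>0$. So the cap meets $M$.

By Lemma 6, for every $P\in\mathcal P(l,\Delta)$, each inequality valid for $P(M)$ is valid for $P(M')$. As $P(M)$ is a polyhedron, $P(M')\subseteq P(M)$. □

In particular, for fixed $l$, $\Delta$ and $\mathcal M$, there exists a polynomial-time algorithm that separates over $\mathrm{Cl}(P,\mathcal M)$ for all $P\in\mathcal P(l,\Delta)$. It separates over $P(M')$ for each of the constantly many $M'\in\mathcal M_f$.

## 6 Uncomputability and the number of vectors

In this section we show that the set in Theorem 3 cannot be computed in general, and that Theorem 2 needs more than $k$ vectors when $k$ is large.

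For a finite family $\mathcal G$ of rational polytopes in a common space, let $\kappa(\mathcal G)$ be the least $k$ such that some member of $\mathcal M^k$ misses all of them. Put $\kappa(\mathcal G)=\infty$ if there is no such $k$. We first encode arithmetic by parallel vectors in the plane, in the spirit of the classical von Staudt constructions.

**Lemma 8** *There are an undecidable set $S\subseteq\mathbb N$, a constant $N_0$, and an algorithm that constructs from $s\in\mathbb N$ a family $\mathcal G_s$ of $N_0$ rational polytopes, such that $\kappa(\mathcal G_s)\le2$ if and only if $s\in S$.*

*Proof* Let $S$ be recursively enumerable and undecidable. By the Davis–Putnam–Robinson–Matiyasevich theorem [14], $S$ is Diophantine. Introduce variables for intermediate results. We obtain a fixed system of equations of the forms $x_i+x_j=x_h$ and $x_ix_j=x_h$, in variables $x_0,\dots,x_m$, that has an integral solution with $x_0=1$ and $x_1=s$ exactly when $s\in S$.

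We work in a space with unit vectors $\mathbf a_0,\dots,\mathbf a_m,\mathbf b_0,\dots,\mathbf b_m$, and one further unit vector for each test defined below. Let $M$ be defined by an integral matrix $\Pi$ with two rows. The first two members of $\mathcal G_s$ are

$$[\tfrac13,\tfrac23]\mathbf a_0+[0,1]\mathbf b_0\qquad\text{and}\qquad[0,1]\mathbf a_0+[\tfrac13,\tfrac23]\mathbf b_0.$$

Every non-integer has an integral multiple with fractional part in $[\frac13,\frac23]$. Hence $M$ misses both rectangles exactly when all points of $M$ in $\operatorname{span}(\mathbf a_0,\mathbf b_0)$ are integral. Equivalently, $\Pi\mathbf a_0$ and $\Pi\mathbf b_0$ form a basis of $\mathbb Z^2$. After unimodular row operations, we may then assume $\Pi\mathbf a_0=(1,0)$ and $\Pi\mathbf b_0=(0,1)$.

Let $u,v$ be integral combinations of the $\mathbf a_i$ and $\mathbf b_i$. The *test* $(u,v)$ is the polytope $\frac12\mathbf c+[0,1]u+[0,1]v$, where $\mathbf c$ is the unit vector reserved for it. Since $M$ is invariant under integral translations, it misses the test exactly when

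$$\big(\tfrac12\Pi\mathbf c+\operatorname{span}(\Pi u,\Pi v)\big)\cap\mathbb Z^2=\emptyset.$$

This forces $\det(\Pi u,\Pi v)=0$. Conversely, if the determinant vanishes, take a primitive $\eta\in\mathbb Z^2$ orthogonal to $\Pi u$ and $\Pi v$. Choosing the column $\Pi\mathbf c$ with $\eta^T\Pi\mathbf c=1$ makes $M$ miss the test.

For each $i\ge1$, include the tests $(\mathbf a_i,\mathbf a_0)$, $(\mathbf b_i,\mathbf b_0)$ and $(\mathbf a_i+\mathbf b_i,\mathbf a_0+\mathbf b_0)$. They express that $\Pi\mathbf a_i=(x_i,0)$ and $\Pi\mathbf b_i=(0,x_i)$ for some integer $x_i$. The equations $x_1=s$, $x_i+x_j=x_h$ and $x_ix_j=x_h$ are then expressed, respectively, by

$$(\mathbf a_1-s\mathbf a_0,\ \mathbf b_0),\qquad(\mathbf a_i+\mathbf a_j-\mathbf a_h,\ \mathbf b_0),\qquad(\mathbf a_0+\mathbf b_i,\ \mathbf a_j+\mathbf b_h).$$

Including these tests for all equations completes the construction. □

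For families $\mathcal G_1$ in $\mathbb R^{m_1}$ and $\mathcal G_2$ in $\mathbb R^{m_2}$, let $\mathcal G_1\oplus\mathcal G_2$ consist of the polytopes $F\times[0,1]^{m_2}$ for $F\in\mathcal G_1$ and $[0,1]^{m_1}\times F$ for $F\in\mathcal G_2$.

**Lemma 9** $\kappa(\mathcal G_1\oplus\mathcal G_2)=\kappa(\mathcal G_1)+\kappa(\mathcal G_2)$.

*Proof* Taking products of mixed-lattices shows that the left side is at most the right side. Conversely, suppose that $M$ is defined by a matrix $[\Pi_1\ \Pi_2]$ with $k$ rows and misses all members of $\mathcal G_1\oplus\mathcal G_2$. Let $L_i$ be the lattice of integral row combinations that are supported on block $i$.

After unimodular row operations, the nonzero rows of $\Pi_2$ are linearly independent. The rows in which $\Pi_2$ vanishes then generate $L_1$. The conditions given by the other rows can always be met by choosing the second block of coordinates. Therefore the projection of $M$ onto the first block is defined by a basis of $L_1$.

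As $M$ is invariant under integral translations, this projection misses all members of $\mathcal G_1$. Thus $\dim L_1\ge\kappa(\mathcal G_1)$, and likewise $\dim L_2\ge\kappa(\mathcal G_2)$. Finally, $\dim L_1+\dim L_2\le k$. □

**Theorem 4** *(a) For each fixed $k\ge2$, no algorithm computes, from a rational polytope $P$ with specified integer variables, a finite dominating subset of $\mathcal M^k$ for $P$.*

*(b) There is an absolute constant $\gamma$ such that the following holds whenever $2\le k\le d\le\frac32k-\gamma\log_2k$. No algorithm computes, from a rational polytope $P$ all of whose variables are integer, a rational polyhedron $R$ with $\mathrm{Cl}_d(P)\subseteq R\subseteq\mathrm{Cl}_k(P)$. In particular, Theorem 2 with $d$ in place of $d_k$ fails for every norm bound that is computable from $P$.*

*Proof* (a) Let $\{F_1,\dots,F_m\}$ be the sum of $\mathcal G_s$ and $k-2$ copies of the family whose only member is $\{\frac12\}\subseteq\mathbb R$. By Lemmas 8 and 9, some member of $\mathcal M^k$ misses all $F_j$ exactly when $s\in S$. Let

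$$P=\operatorname{conv}\bigcup_{j=1}^m\big(F_j\times\{\mathbf e_j\}\big),$$

where the $\mathbf e_j$ are the unit vectors of $\mathbb R^m$ and the last $m$ variables are continuous.

Each $F_j\times\{\mathbf e_j\}$ is a face of $P$, so $P(M)$ misses it exactly when $M$ misses $F_j$. If $M$ misses all $F_j$, then so does every mixed-lattice that dominates $M$ on $P$. Given a finite dominating subset, we could therefore decide whether $s\in S$ by solving finitely many mixed-integer programs.

(b) Put $p=\lceil\log_2(kN_0)\rceil$ and $t=\lfloor(k-p)/2\rfloor$. For a suitable $\gamma$, the hypothesis implies $d<3t$. Let $\{F_j\}$ be the sum of $t$ copies of $\mathcal G_s$. It has $tN_0\le2^{p-1}$ members. Assign to them distinct vectors $u_j\in\{0\}\times\{0,1\}^{p-1}$, and let

$$P=\operatorname{conv}\bigcup_j\Big(\big(F_j\times\{u_j\}\big)\cup\big((-F_j)\times\{\mathbf 1-u_j\}\big)\Big).$$

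A point of $P$ whose last $p$ entries are integral lies in one of the listed polytopes.

If $s\in S$, then some $M\in\mathcal M^{2t}$ misses every $F_j$, and hence every $-F_j$. The mixed-lattice $M\times\mathbb Z^p$ belongs to $\mathcal M^k$ and misses $P$. Thus $\mathrm{Cl}_k(P)=\emptyset$.

If $s\notin S$, then $\kappa(\{F_j\})\ge3t>d$. For any $M\in\mathcal M^d$ in the space of $P$, the mixed-lattice $\{y:(y,0)\in M\}$ therefore contains a point $y$ of some $F_j$. Both $(y,u_j)$ and $(-y,\mathbf 1-u_j)$ lie in $P\cap M$. Their midpoint $(0,\frac12\mathbf 1)$ does not depend on $M$, so it belongs to $\mathrm{Cl}_d(P)$.

Consequently, $R$ is empty if and only if $s\in S$. The last assertion follows because a computable norm bound would produce such an $R$, as in Corollary 7. □

## 7 Concluding remarks

The finiteness theorem of Dash, Günlük and Morán has an effective counterpart, with vectors of polynomial size for fixed $k$, once the number of vectors may grow by a function of $k$. By Theorems 2 and 4, the least number of vectors for which this is possible lies between $\frac32k-O(\log k)$ and $(k+1)^{O(k)}$. We have not determined its order of growth. Theorem 4(b) applies only to large $k$, and our arguments do not decide whether additional vectors are needed for small values such as $k=2$ or $k=3$.

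The exponent $e_k$ given by our proof grows rapidly with $k$. It would be interesting to know whether the encoding size can be bounded by a function of $k$ times a fixed polynomial in $l$ and $\log\Delta$.
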